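# Calibrated Regression with Minimal Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

An online recalibration method adjusts the $K$ quantiles of an existing forecaster so that they stay ordered and are calibrated on every label sequence. We ask how little adjustment suffices. Our benchmark OPT is the smallest number of predicted quantiles that must be edited, with full hindsight, to keep every coverage count within $D$ of its target at all times. We give a deterministic online algorithm that reverses at most $(1+\varepsilon)\,\mathrm{OPT}$ coverage outcomes, edits at most $6(K+1)\,\mathrm{OPT}$ quantiles, and keeps every count within $O(D\log K/\varepsilon)$ of its target. There is no additive term and no dependence on the horizon. For fixed $\varepsilon$, both the factor $K$ and the factor $\log K$ are optimal. Reversing no more outcomes than OPT is also possible, but the optimal count error then rises to $\Theta(KD)$. If quantiles are allowed to cross, count error $D+2$ suffices.

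## 1 Introduction

Quantile predictions should be calibrated: the label should fall below the 75% quantile about 75% of the time. They should also be feasible, meaning that the quantiles do not cross. The paper *Provably Calibrated Regression under Distribution Drift* (Anonymous; henceforth PCR) pursues both goals by correcting an initial forecaster. It leaves that forecaster alone until a coverage count exits a tolerance band. It then pushes the offending quantile, and connects neighboring quantiles by springs to keep them in order.

The principle behind this design is that the initial forecaster is valuable and should be overruled as little as possible. PCR does not quantify this principle, and to our knowledge neither does later work. We therefore ask: **can an online algorithm restore calibration with nearly as little intervention as an editor who knows all the labels in advance?**

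The obstacle is feasibility. To push a miscalibrated quantile far, one must also push its neighbors, which may need no correction. An editor with hindsight knows when this is worthwhile. An online algorithm must either disturb those neighbors or let the error grow.

We determine the cost of this dilemma. Call it a *reversal* when an adjusted quantile and the initial quantile lie on opposite sides of the label. Suppose the editor must keep all coverage counts within $D$ of their targets, where $D$ is at least a constant times $\log K$. The best count error that an online algorithm can guarantee is as follows.

| Predictions | Reversals, relative to the editor | Count error |
|---|---|---|
| May cross | ratio $1$ | at most $D+2$ |
| Feasible | ratio $1$ | $\Theta(KD)$ |
| Feasible | any fixed ratio above $1$ | $\Theta(D\log K)$ |

PCR's guarantee for feasible predictions also multiplies the tolerance by order $K$. The second row shows that this loss is unavoidable if intervention must be exactly minimal. The third row shows that any fixed relative slack reduces it exponentially.

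Our main algorithm also rarely changes a quantile at all. Its number of edits is within a factor $6(K+1)$ of the editor's, and no online algorithm achieves a factor below $K+1$.

## 2 Problem Setup and Background

Let $n=K+1$ and $\alpha_k=k/n$. For $t=1,2,\dots$:

1. An initial forecaster announces $\tilde Z_1^t\le\dots\le\tilde Z_K^t$.
2. The algorithm announces $Z_1^t,\dots,Z_K^t$.
3. Nature, having seen both, reveals $Y^t\in\mathbb R$.

The resulting sequence is a *transcript*. The algorithm is *feasible* if always $Z_1^t\le\dots\le Z_K^t$. Unlike PCR we allow ties, since otherwise nature could place every label between $Z_1^t$ and $Z_2^t$. We also allow the values $\tilde Z_0^t=-\infty$ and $\tilde Z_n^t=+\infty$. For bounded data, finite values just outside the range serve equally well.

The *rank* of the label under a feasible prediction is $r^t=\#\{k:Z_k^t<Y^t\}\in\{0,\dots,K\}$. Define the initial rank $\tilde r^t$ in the same way from $\tilde Z^t$. Level $k$ covers the label exactly when $k>r^t$, so its count error is

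$$S_k^t=\sum_{s\le t}\big(\mathbb I(Y^s\le Z_k^s)-\alpha_k\big)=\sum_{s\le t}g_k(r^s),\qquad g_k(r)=\mathbb I(k>r)-\alpha_k .$$

We set $S_0^t=S_n^t=0$. A sequence of predictions or ranks has *error at most $M$* if $|S_k^t|\le M$ for all $k$ and $t$. This is PCR's $b$-calibration with $b(t)=M/t$. Growing tolerances are treated in Section 3.3.

### 2.1 Measuring Intervention

We count *overrides* and *reversals*:

$$\mathrm{Over}_T=\sum_{t\le T}\sum_{k=1}^K\mathbb I(Z_k^t\ne\tilde Z_k^t),\qquad \mathrm{Rev}_T=\sum_{t\le T}\sum_{k=1}^K\big|\mathbb I(Y^t\le Z_k^t)-\mathbb I(Y^t\le\tilde Z_k^t)\big| .$$

Overrides measure how often the algorithm intervenes. Reversals measure by how much, because the conditional probability of a reversal at level $k$ is the true probability mass between $Z_k^t$ and $\tilde Z_k^t$. For feasible predictions, $\mathrm{Rev}_T=\sum_t|r^t-\tilde r^t|$.

**Definition 1.** *Fix $D\ge1$. A comparator is a rank sequence $u^1,\dots,u^T$ with error at most $D$. Its cost is $\sum_t|u^t-\tilde r^t|$, and $\mathrm{OPT}_T$ is the least cost of a comparator.*

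An editor who knows $Y^t$ can change the rank from $\tilde r^t$ to $u^t$ by moving exactly $|u^t-\tilde r^t|$ quantiles, and no fewer. So $\mathrm{OPT}_T$ is the hindsight optimum for both measures. Comparators exist whenever $D\ge\lceil\log_2 n\rceil$ (Lemma 4).

Our algorithms decide in advance where each possible initial rank should be sent. Any nondecreasing choice can be implemented.

**Lemma 1.** *Let $G:\{0,\dots,K\}\to\{0,\dots,K\}$ be nondecreasing. Put $\pi(k)=\min\{i:G(i)\ge k\}$, with $\min\emptyset=n$, and $Z_k=\tilde Z_{\pi(k)}$. Then $Z$ is feasible, every label satisfies $r=G(\tilde r)$, and at most $\#\{i:G(i)\ne i\}$ quantiles are overridden.*

## 3 Calibration with Minimal Intervention

We first give a basic algorithm with optimal reversals, and then improve it. All proofs are in Appendix A.

### 3.1 A Basic Algorithm

Before round $t$, call level $k$ *high* if $S_k^{t-1}\ge D+1$ and *low* if $S_k^{t-1}\le-D-1$. Raising the rank from $i$ to $i+1$ reverses level $i+1$ and reduces its count. Lowering the rank from $i$ to $i-1$ reverses level $i$ and increases its count. Define $G(i)$ as follows.

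- If level $i+1$ is high, raise the rank for as long as the next level crossed is high.
- Otherwise, lower the rank for as long as the next level crossed is low.

**Theorem 1.** *The basic algorithm is feasible, has error at most $K(2D+3)$, and satisfies $\mathrm{Rev}_T\le\mathrm{OPT}_T$ on every transcript. If feasibility is dropped, sending high quantiles to $-\infty$ and low quantiles to $+\infty$ gives the same reversal bound with error at most $D+2$.*

This algorithm has two weaknesses. First, one well-calibrated level can block the correction of many miscalibrated ones, which produces the factor $K$. Second, the theorem says nothing about overrides. Nature can switch an adjustment on and off, and place labels in the affected range only while it is off.

### 3.2 Improving the Basic Algorithm with Friction

We make two changes. The first is to let a rank cross an entire interval of levels when their *average* error is large. In mechanical terms, the errors define a landscape, and the rank slides along it against a constant friction. A long descent can carry it over a short obstacle.

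The second is to build the landscape from integer counters that follow the errors with a lag. Nature then cannot keep changing the landscape for free.

**Algorithm 1** (parameters $D\ge1$ and $0<\varepsilon\le1$)

Set $H=7D$, $m=\lceil3/\varepsilon\rceil+2$, $\mu=m-1/n$, and $c_1=\dots=c_K=0$. In each round $t$:

1. Let $V(r)=\sum_{k>r}c_k$ for $r=0,\dots,K$.
2. For each $i$, let $G^t(i)$ be the largest minimizer over $r$ of $V(r)+\mu|r-i|$.
3. Output the prediction that Lemma 1 assigns to $G^t$. Observe $Y^t$ and compute $S^t$.
4. For each $k$, increase $c_k$ by one if $S_k^t-Hc_k\ge H$, and decrease it by one if $S_k^t-Hc_k\le-H$.

Two passes over the ranks compute $G^t$, so a round takes $O(K)$ operations.

**Theorem 2.** *Algorithm 1 is feasible. On every transcript it has error at most $50D(1+2\ln K)/\varepsilon$, and for every $T$,*

$$\mathrm{Rev}_T\le(1+\varepsilon)\,\mathrm{OPT}_T,\qquad \mathrm{Over}_T\le6(K+1)\,\mathrm{OPT}_T .$$

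In particular, the initial forecaster is never touched while its own error has stayed at most $D$. A temporary failure causes a number of overrides proportional to the cost of repairing it, however long the transcript continues.

### 3.3 Growing Tolerances and Stochastic Drift

PCR uses a tolerance of order $\sqrt t$. Since Theorem 2 has no additive term, restarting extends it to any growing tolerance.

**Corollary 1.** *Let $D_t\ge1$ be nondecreasing, and define $\mathrm{OPT}_T$ using comparators with error at most $D_t$ at each time $t$. A restarted version of Algorithm 1 satisfies both intervention bounds of Theorem 2, and $|S_k^t|\le400D_t(1+2\ln K)/\varepsilon$.*

For stochastic labels, the benchmark is controlled by the actual drift. Let $p_k^t$ be the probability that $Y^t\le\tilde Z_k^t$, given everything that precedes $Y^t$.

**Corollary 2.** *Take $D_t=\sqrt{t\ln(4t/\delta)}$ with $0<\delta<1$. There is an event $\mathcal E$ of probability at least $1-\delta$, possibly on an enlarged probability space, such that for all $T$,*

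$$\mathbb E\big[\mathbb I_{\mathcal E}\,\mathrm{Rev}_T\big]\le(1+\varepsilon)\,\mathbb E\sum_{t\le T}\sum_{k=1}^K|p_k^t-\alpha_k| .$$

For continuous labels, the expected sum on the right is the expected number of reversals made by an oracle that replaces each initial quantile by the true one.

### 3.4 Optimality

The following bounds hold even if an arbitrary additive constant is allowed.

**Theorem 3 (Simplified).** *Let $D\ge32\lceil\log_2 n\rceil$. Suppose a feasible algorithm has error at most $M$ on every transcript, and let $A$ be any quantity independent of $T$ and of the transcript.*

*(a) If always $\mathrm{Over}_T\le R\cdot\mathrm{OPT}_T+A$, then $R\ge K+1$.*

*(b) If always $\mathrm{Rev}_T\le R\cdot\mathrm{OPT}_T+A$ with $R\ge1$, then $M=\Omega(D\log K/\log(2R))$.*

*(c) If the hypothesis of (b) holds with $R=1+\varepsilon$ and $0\le\varepsilon\le1$, then $M=\Omega(D\min\{K,\log(1/\varepsilon)\})$. In particular, $R=1$ forces $M=\Omega(KD)$.*

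Part (a) is the price of not knowing the current label. Parts (b) and (c) are the price of not knowing the future: they hold even if the algorithm sees $Y^t$ before it predicts. Part (b) also shows that widening the tolerance by only a constant factor forces a reversal ratio polynomial in $K$.

## 4 Related Work

PCR's Theorem 2 gives frequency error $2Kb_\delta^*(T)+Kc/T$ for a tolerance $b^*_\delta$, on transcripts whose likelihoods stay below a threshold exponential in $c$. Our Theorem 1 borrows its step of bounding quantile errors by summing the excess counts between neighboring quantiles.

For one level, adversarial coverage was studied by Gibbs & Candès (2021), who also adjust the level at which an initial forecast is read, and by Angelopoulos et al. (2023; 2024). For many ordered levels, see Ding et al. (2025), Ochoa Rivera & Tewari (2026), and T. Liu et al. (2026). The last of these obtain frequency error $O(\sqrt{\log K/T})$. This literature judges the adjustment mainly by quantile-loss regret or by convergence, which does not bound intervention. For example, on labels that alternate far above and far below the initial median, the quantile tracker of Angelopoulos et al. (2023) overrides every second round although $\mathrm{OPT}_T=0$.

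Gui et al. (2026) and M. Liu (2026) quantify what enforcing coverage at one level costs on i.i.d. data. Hu et al. (2026) study the tradeoff between calibration and excess loss when recalibrating an online predictor. Our benchmark is instead the optimum for each individual sequence. It is an anytime, quantile analogue of the distance from calibration (Błasiok et al., 2023; Qiao & Zheng, 2024). We know of no earlier competitive guarantee against it.

Several tools come from online algorithms. Comparing with a more constrained optimum is resource augmentation (Sleator & Tarjan, 1985). Moving ranks resembles online transportation (Kalyanasundaram & Pruhs, 2000) and matching on the line (Raghvendra, 2018), which constrain capacities rather than running cumulative counts. The optimality of correcting one coordinate only at the edge of a band is known from truncated variation (Łochowski, 2013). Step 2 of Algorithm 1 and its quadratic potential are in the style of drift-plus-penalty control (Neely, 2010). Lemma 2 is reminiscent of the harmonic bound for the cup game (Dietz & Sleator, 1987).

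## 5 Conclusion

Ordered quantiles can be calibrated online with nearly the fewest reversals possible in hindsight, and with an optimal order of overrides. The price is a factor $\Theta(\log K)$ in the tolerance, and this price is caused by feasibility. Two gaps remain. The dependence on $\varepsilon$ is $1/\varepsilon$ in our upper bound and $\log(1/\varepsilon)$ in our lower bound. The best override ratio lies between $K+1$ and $6(K+1)$.

## References

A. Angelopoulos, R. Barber, S. Bates. Online conformal prediction with decaying step sizes. arXiv:2402.01139, 2024.

A. Angelopoulos, E. Candès, R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

Anonymous. Provably calibrated regression under distribution drift. Manuscript submitted for double-blind review.

J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

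P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

T. Ding, I. Gibbs, R. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Y. Gui, R. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

B. Kalyanasundaram, K. Pruhs. The online transportation problem. *SIAM J. Discrete Math.*, 2000.

M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

T. Liu, E. Dobriban, F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

R. Łochowski. On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloq. Math.*, 2013.

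P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

E. Ochoa Rivera, A. Tewari. Online conformal prediction: enforcing monotonicity via online optimization. arXiv:2605.12668, 2026.

M. Qiao, L. Zheng. On the distance from calibration in sequential prediction. *COLT*, 2024.

S. Raghvendra. Optimal analysis of an online algorithm for the bipartite matching problem on a line. *SoCG*, 2018.

D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.

## A Proofs

For a comparator $u$, write $U^t=\sum_{s\le t}g(u^s)$ and $\Delta^t=S^t-U^t$. The vector $g(r)-g(u)$ has exactly $|r-u|$ nonzero entries, each equal to $\pm1$.

*Proof of Lemma 1.* The map $\pi$ is nondecreasing, so $Z$ is feasible. We have

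$$Z_k<Y\iff\pi(k)\le\tilde r\iff G(\tilde r)\ge k,$$

which gives $r=G(\tilde r)$. If $\pi(k)\ne k$, then $G(k-1)>k-1$ or $G(k)<k$. Each $i$ with $G(i)\ne i$ accounts for only one such $k$. ∎

### A.1 The Basic Algorithm

*Proof of Theorem 1.* **Feasibility.** If level $i+1$ is high, then $G(i)=G(i+1)$. Otherwise $G(i)\le i$. In that case either $G(i+1)\ge i+1$, or rank $i+1$ is lowered and ends at $G(i)$. So $G$ is nondecreasing and Lemma 1 applies.

**Error.** The excess $e_i=S_{i+1}-S_i$ changes by $\mathbb I(r^t=i)-1/n$ in round $t$. If $r^t=i$, then by construction level $i+1$ was not high and level $i$ was not low, so $e_i<2D+2$ before the round. Hence $e_i\le2D+3$ at all times. The bound follows from $S_k=\sum_{i<k}e_i$ and $-S_k=\sum_{i\ge k}e_i$.

**Reversals.** Fix a comparator and a level $k$. In each round, update $\Delta_k$ first for the algorithm's reversal, if any, and then for the comparator's.

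A reversal by the algorithm either subtracts one at a high level, where $\Delta_k\ge1$, or adds one at a low level, where $\Delta_k\le-1$. In both cases $|\Delta_k|$ decreases by one. A reversal by the comparator increases $|\Delta_k|$ by at most one. Since $\Delta_k^0=0$, the algorithm makes no more reversals at level $k$ than the comparator.

The same argument applies to the infeasible rule. Under that rule, every high or low count error moves toward zero, so $|S_k|\le D+2$. ∎

### A.2 Algorithm 1

*Proof of Theorem 2.* After checking feasibility, the proof has three steps.

1. Ranks come to rest only where the adjacent average errors are controlled. This bounds every individual error.
2. A quadratic potential charges the algorithm's reversals to the comparator.
3. A rank that stays redirected for long must be visited by the comparator, and few ranks become newly redirected. This bounds the overrides.

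We use two lemmas, proved afterwards. For $0\le a<b\le K$, let $\bar S^t(a,b)$ be the average of $S_{a+1}^t,\dots,S_b^t$.

**Lemma 2.** *Let $h\ge0$. Suppose that after every round $t$ we have $\bar S^t(r^t,j)\le h$ for all $j>r^t$, and $\bar S^t(j,r^t)\ge-h$ for all $j<r^t$. Then the error is at most $h(1+2\ln K)$.*

Call rank $i$ *redirected* if $G(i)\ne i$. Call a unit change of one counter a *click*.

**Lemma 3.** *No rank is redirected when $c=0$. A click adds at most one element to the set of redirected ranks.*

**Feasibility.** Let $F_i(r)=V(r)+\mu|r-i|$. For $i<j$, the difference $F_j-F_i$ is nonincreasing in $r$. If $G(j)<G(i)$, then

$$F_j(G(i))-F_j(G(j))\le F_i(G(i))-F_i(G(j))\le0 .$$

This contradicts the choice of $G(j)$ as the largest minimizer. So $G$ is nondecreasing.

**Error.** Each $S_k$ changes by less than one per round. Therefore $|S_k-Hc_k|<H$ at the start of every round, and $|S_k-Hc_k|<1$ just after a click of $c_k$.

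Let $r=r^t$. Minimality and the triangle inequality give $V(r)-V(j)\le m|r-j|$ for all $j$. That is,

$$\sum_{k=r+1}^{j}c_k\le m(j-r)\quad(j>r),\qquad \sum_{k=j+1}^{r}c_k\ge-m(r-j)\quad(j<r).$$

Thus Lemma 2 applies with $h=(m+1)H+1$. Since $m+1\le7/\varepsilon$, we have $h\le50D/\varepsilon$.

**Reversals.** Fix an optimal comparator for horizon $T$. Put $x_t=|r^t-\tilde r^t|$ and $y_t=|u^t-\tilde r^t|$, so that $|r^t-u^t|\le x_t+y_t$. Let $c$ be the counters used in round $t$. The choice of $r^t$ gives

$$\langle c,\,g(r^t)-g(u^t)\rangle=V(r^t)-V(u^t)\le\mu(y_t-x_t).$$

Also $\|\Delta^{t-1}-Hc\|_\infty\le H+D$. Hence

$$\begin{aligned}\tfrac12\|\Delta^t\|_2^2-\tfrac12\|\Delta^{t-1}\|_2^2&=\langle\Delta^{t-1},g(r^t)-g(u^t)\rangle+\tfrac12|r^t-u^t|\\&\le H\mu(y_t-x_t)+\big(H+D+\tfrac12\big)(x_t+y_t).\end{aligned}$$

Sum over $t$, and use $\Delta^0=0$ and $H+D+\frac12\le\frac32H$. This gives $(\mu-\frac32)\mathrm{Rev}_T\le(\mu+\frac32)\mathrm{OPT}_T$. Since $\mu\ge m-\frac12$,

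$$\mathrm{Rev}_T\le\Big(1+\frac3{m-2}\Big)\mathrm{OPT}_T\le(1+\varepsilon)\mathrm{OPT}_T .$$

**Overrides.** Put $Q=\mathrm{Rev}_T+\mathrm{OPT}_T\le3\,\mathrm{OPT}_T$. Between successive clicks of $c_k$, and from the start to its first click, $S_k$ changes by more than $H-1$. Over the same period $U_k$ changes by at most $2D$, so $\Delta_k$ changes by at least $4D$. Since $\sum_t\|\Delta^t-\Delta^{t-1}\|_1\le Q$, there are at most $Q/(4D)$ clicks.

An *episode* of rank $i$ is a maximal interval of rounds in $[1,T]$ during which $i$ is redirected. Applying Lemma 3 to the clicks one at a time shows that there are at most $Q/(4D)$ episodes in total.

Consider an episode of rank $i$ that has length $L$ and contains $v$ rounds with $u^t=i$. The change of $U_{i+1}-U_i$ over the episode is $v-L/n$, and it is at least $-4D$. Thus $L\le n(v+4D)$.

In any round in which $u^t$ is redirected, either $u^t\ne\tilde r^t$ or $r^t\ne\tilde r^t$. So the values of $v$ sum to at most $Q$ over all episodes. By Lemma 1,

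$$\mathrm{Over}_T\le\sum_{\text{episodes}}L\le n\Big(Q+4D\cdot\frac Q{4D}\Big)\le6n\,\mathrm{OPT}_T .\qquad∎$$

*Proof of Lemma 2.* Fix $k$, and let $W^t(a)=S_k^t-\bar S^t(a,k)$ for $0\le a<k$. We show by downward induction on $a$ that

$$W^t(a)\le2h\ln(k-a)\quad\text{for all }t.\tag{1}$$

For $a=k-1$ both sides vanish. Let $a<k-1$, and note that $W^0(a)=0$. In a round with rank $r$, the increment of $W(a)$ is the average over $a<j\le k$ of

$$g_k(r)-g_j(r)=\mathbb I(j\le r<k)-(\alpha_k-\alpha_j).$$

So $W(a)$ can increase only if $a<r<k$, and it suffices to check (1) after such a round.

Put $\theta=(r-a)/(k-a)$. Then $\bar S^t(a,k)=\theta\bar S^t(a,r)+(1-\theta)\bar S^t(r,k)$, so

$$W^t(a)=W^t(r)+\theta\big(\bar S^t(r,k)-\bar S^t(a,r)\big)\le2h\ln(k-r)+2h\theta .$$

Since $\theta\le-\ln(1-\theta)=\ln\frac{k-a}{k-r}$, this proves (1).

Now $S_k$ increases only in rounds with $r<k$. After such a round,

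$$S_k^t=W^t(r)+\bar S^t(r,k)\le2h\ln K+h .$$

For the lower bound, replace every rank $r$ by $K-r$. Since $g_{n-k}(K-r)=-g_k(r)$, this reverses the order and the signs of the errors, and it preserves the hypothesis. ∎

*Proof of Lemma 3.* For $r\ne i$,

$$F_i(r)-F_i(i)=\big[V(r)-V(i)+m|r-i|\big]-|r-i|/n .$$

The bracket is an integer and $0<|r-i|/n<1$. So $G(i)=i$ exactly when every bracket is positive. With $V_\pm(r)=V(r)\pm mr$, this is equivalent to the two conditions

$$\text{(i) } V_+(i)<V_+(r)\ \text{ for all } r>i,\qquad\text{(ii) } V_-(i)<V_-(r)\ \text{ for all } r<i .$$

Both hold for every $i$ when $c=0$.

Increasing $c_k$ adds one to $V(r)$ for all $r<k$. This cannot destroy (ii). It destroys (i) at $i$ only if $i<k$ and, before the click,

$$V_+(i)=\min_{r\ge k}V_+(r)-1 .$$

Distinct ranks satisfying (i) have distinct values of $V_+$, so at most one rank is affected.

Similarly, decreasing $c_k$ cannot destroy (i). It destroys (ii) at $i$ only if $i\ge k$ and $V_-(i)=\min_{r<k}V_-(r)-1$ before the click. Again at most one rank is affected. ∎

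*Proof of Corollary 1.* Let stage $j\ge0$ consist of the rounds with $2^{j-1}<D_t\le2^j$. Run a fresh copy of Algorithm 1 in stage $j$, with $D=2^{j+1}$.

The restriction of a comparator to this stage has error at most $2^{j+1}$. So the intervention bounds of Theorem 2 apply in each stage and can be summed. The errors of the stages also add, and $\sum_{i\le j}2^{i+1}<8D_t$ for $t$ in stage $j$. ∎

*Proof of Corollary 2.* Put $p_0^t=0$ and $p_n^t=1$. Given $\tilde r^t=i$, draw $\xi^t$ uniformly from $[p_i^t,p_{i+1}^t)$ using independent randomness. The variables $\xi^t$ are then i.i.d. uniform on $[0,1)$.

Let $u^t=\lfloor n\xi^t\rfloor$. We have $\tilde r^t<k$ exactly when $\xi^t<p_k^t$, and $u^t<k$ exactly when $\xi^t<\alpha_k$. Hence $\mathbb E|u^t-\tilde r^t|=\mathbb E\sum_k|p_k^t-\alpha_k|$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\|U^t\|_\infty>x)\le2e^{-2x^2/t}$. So the event $\mathcal E$ that $\|U^t\|_\infty\le D_t$ for all $t$ fails with probability at most $\sum_t2(\delta/(4t))^2<\delta$. On $\mathcal E$, the sequence $u$ is a comparator and Corollary 1 applies. ∎

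### A.3 Lower Bounds

Put $\lambda=\lceil\log_2 n\rceil$ and $k_0=\lfloor n/2\rfloor$.

**Theorem 3.** *Let $D\ge32\lambda$, and suppose a feasible algorithm has error at most $M$ on every transcript. Let $A$ be independent of $T$ and of the transcript.*

*(a) If always $\mathrm{Over}_T\le R\cdot\mathrm{OPT}_T+A$, then $R\ge n$.*

*(b) If always $\mathrm{Rev}_T\le R\cdot\mathrm{OPT}_T+A$ with $R\ge1$, then $M\ge\frac D{40}(1+\lfloor\log_\rho k_0\rfloor)$, where $\rho=\lceil24R\rceil+1$.*

*(c) If the hypothesis of (b) holds with $R=1+\varepsilon$ and $0\le\varepsilon\le1$, then $M\ge\frac D{40}\min\{k_0,\lfloor\log_{200}(1/\varepsilon)\rfloor\}$. For $\varepsilon=0$ the minimum is $k_0$.*

*Proof.* Take $\tilde Z_k^t=k$. Nature can then produce any initial rank $i$ with the label $i+\frac12$. Our constructions perturb a well-balanced schedule of van der Corput type.

**Lemma 4.** *There is an ordering of $0,\dots,K$ whose periodic repetition $\sigma^1,\sigma^2,\dots$ has error at most $\lambda$.*

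**Part (a).** Call a round *free* if it has no override. Divide time into periods of $n$ rounds. In each period, nature plays the *ordinary* ranks $2,\dots,K$ once each, in their scheduled order, and inserts two *special* rounds as follows.

- A free round is made special if a special round remains. Nature then plays rank $0$.
- A round with an override is made special only if no ordinary rank remains. Nature then plays rank $1$, or rank $0$ if it has already played $1$ in this period.

If a free round is ordinary, both special rounds occurred earlier while ordinary ranks remained, so both were free. Hence the first two free rounds of a period, when they exist, have rank $0$.

Among the first $N$ periods, let $N_0$, $N_1$ and $N_2$ count those with zero, one, and at least two free rounds. In periods of the first two kinds, the initial ranks form a permutation of $0,\dots,K$. In the third kind, changing one $0$ to $1$ makes them a permutation. Every prefix of such a permutation differs from the scheduled prefix in at most two elements. The resulting sequence therefore has error at most $\lambda+2\le D$, and $\mathrm{OPT}_{nN}\le N_2$.

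The algorithm's rank is $0$ at least $N_1+2N_2$ times, so $M\ge S_1^{nN}\ge N_2-N_0$. Also $\mathrm{Over}_{nN}\ge nN_0+N_1$. For $0\le R<n$ it follows that

$$\mathrm{Over}_{nN}-R\cdot\mathrm{OPT}_{nN}\ge(n-R)N_0+N_1-RM .$$

This is unbounded, because $N\le2N_0+N_1+M$.

**The construction for (b) and (c).** Nature displaces labels downward across level $k_0$ by larger and larger distances. The algorithm must eventually move many of them back. Nature then stops, and the comparator absorbs this last displacement in its tolerance.

Let $d=\lfloor D/4\rfloor$, so that $d\ge8\lambda$ and $d\ge D/5$. Fix integers $1\le w_1<\dots<w_J\le k_0$, and suppose for a contradiction that $M\le DJ/40$. Nature plays repeated *cycles*, each consisting of steps $j=1,2,\dots$ followed by a repair phase.

In step $j$, a round is *displaced* if $k_0-w_j\le\sigma^t<k_0+w_j$. Nature plays $\tilde r^t=k_0-w_j$ in displaced rounds and $\tilde r^t=\sigma^t$ otherwise. The step ends once the schedule has visited $[k_0,k_0+w_j)$ exactly $d$ times.

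In any $L$ consecutive rounds, the number of scheduled visits to an interval of $w$ ranks is within $4\lambda$ of $Lw/n$. So a step has at most $2d+8\lambda\le3d$ displaced rounds.

Let $X_j$ count the rounds of step $j$ with $\tilde r^t<k_0\le r^t$. In each of them $\tilde r^t\le k_0-w_j$, so the algorithm reverses all the levels $k_0-w_j+1,\dots,k_0$. The cycle *stops at $j$* if $X_j\ge d/2$, and otherwise continues to step $j+1$.

*Every cycle stops by step $J$.* During step $j$, the quantity $S_{k_0}^t-\sum_{s\le t}g_{k_0}(\sigma^s)$ increases by at least $d-X_j$. If none of the $J$ steps stopped the cycle, it would increase by more than $Jd/2$. But it can change by at most $2M+2\lambda\le Jd/4+d/4\le Jd/2$.

Suppose the cycle stops at $j$. In the repair phase, nature goes through the displaced rounds $s$ of step $j$. For each one, it waits until the schedule next calls for $k_0-w_j$, and plays $\sigma^s$ instead. In all other rounds it follows the schedule.

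Define a rank sequence by $u^t=\sigma^t$ in the steps before $j$, and $u^t=\tilde r^t$ in step $j$ and the repair phase. At any time, its error vector differs from the schedule's by at most $3d$ unrepaired terms $g(k_0-w_j)-g(\sigma^s)$. At the end of the cycle the two agree. Its error is therefore at most $\lambda+3d\le D$, so it is a comparator. It only moves ranks upward. In a cycle that stops at $j$,

$$\text{algorithm's reversals}\ge\frac{dw_j}2,\qquad\text{comparator's cost}\le6d\sum_{i<j}w_i .\tag{2}$$

**Part (b).** Take $w_j=\rho^{j-1}$ and $J=1+\lfloor\log_\rho k_0\rfloor$. The comparator's cost in (2) is at most $6dw_j/(\rho-1)\le dw_j/(4R)$. After $N$ cycles, $\mathrm{Rev}-R\cdot\mathrm{OPT}\ge Nd/4$, which exceeds $A$ for large $N$.

**Part (c).** Take $w_j=j$ and $J=\min\{k_0,\lfloor\log_{200}(1/\varepsilon)\rfloor\}$. We may assume $J\ge1$. Run $N$ cycles, and now let $N_j$ be the number that stop at $j$. Let $a_k$ and $b_k$ be the numbers of reversals at level $k$ by the algorithm and by the comparator.

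Every comparator reversal at level $k$ increases $\Delta_k$ by one, and $|\Delta_k|\le M+D$. Hence

$$a_k\ge b_k-(M+D)\quad\text{for every }k.\tag{3}$$

We now find one level at which the algorithm does much worse. Choose $j$ to maximize $16^jN_j$, so that $N_j\ge16^{-J}N$. Put $k=k_0-j+1$. Then $a_k\ge dN_j/2$.

The comparator reverses level $k$ only in non-final steps of index at least $j$. A cycle that stops at $i>j$ has $i-j$ such steps. Therefore

$$b_k\le3d\sum_{i>j}(i-j)N_i\le3dN_j\sum_{x\ge1}x16^{-x}=\frac{48}{225}\,dN_j\le\frac{dN_j}4 .$$

By (2), the comparator's total cost is at most $3dJ^2N$. Using (3) at all other levels gives

$$\mathrm{Rev}-(1+\varepsilon)\mathrm{OPT}\ge dN\Big(\frac{16^{-J}}4-3\varepsilon J^2\Big)-K(M+D).$$

The bracket is positive, because $\varepsilon\le200^{-J}$ and $12J^2<12.5^J$. So the right side exceeds $A$ for large $N$. ∎

*Proof of Lemma 4.* We prove by induction on $N$ that $0,\dots,N-1$ can be ordered as follows: for all integers $0\le a,t\le N$, the number of the first $t$ terms that are below $a$ is within $\lceil\log_2N\rceil$ of $ta/N$. The case $N=1$ is clear.

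Split the set into a lower part of size $P=\lceil N/2\rceil$ and an upper part of size $N-P$, and order each part inductively. Interleave them so that the first $t$ terms contain $t_1=\lfloor tP/N\rfloor$ terms from the lower part.

Up to an error of $\lceil\log_2N\rceil-1$, the count below $a$ is $t_1a/P$ if $a\le P$, and $t_1+(t-t_1)(a-P)/(N-P)$ otherwise. Both expressions are within one of $ta/N$.

Finally, take $N=n$. The error vanishes after each full period, so the bound holds for the periodic repetition. ∎
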